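# When do shallow MLPs obey the "feature ODE"? A monotone gain and sharp learning times on small-variance Gaussian data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Turnbull, Ottlik and Simon observed that a scalar "feature ODE," derived for a surrogate model, predicts the loss curves of shallow MLPs. We analyze the MLP itself, with both layers trained by population gradient flow, in fixed dimension as the data covariance shrinks to zero. For products of distinct coordinates and for $\mathrm{He}_2$ and $\mathrm{He}_3$, a fixed-width MLP with nondegenerate sign-symmetric initialization learns the target and obeys the feature ODE up to one scalar gain. Asymptotically, this gain never decreases. For Gaussian initialization and any target of lowest Hermite degree $k\ge2$, we find the time at which the output first correlates with the target, including its constant. This result needs a window of polynomial widths and a condition that always holds for the cosine activation. At infinite width with bounded activations, products of $k\ge2$ coordinates are learned to any fixed accuracy, faster than the ODE predicts by a power of a logarithm. Staircase targets are not covered.

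| Target (normalized) | Feature ODE: $\tilde c\,T_{\rm ODE}$ | MLP: $\tilde c\,a_{\rm eff}^{k-1}\,T_*$ |
|---|---|---|
| $z_1z_2$ | $\pi/2$ | $\pi/2$ |
| $\mathrm{He}_2(z_1)$ | $\pi/2^{3/2}$ | $\pi/2^{3/2}$ |
| $z_1\cdots z_k$ | $I_k$ | $I_k$ |
| $\mathrm{He}_2(z_1)z_2$ | $\pi/4$ | $1/\sqrt2$ |
| $\mathrm{He}_3(z_1)$ | $1/\sqrt3$ | $\sqrt2/3$ |

**Table 1: The ODE's rise times are exact for quadratic monomials and products once the initialization scale is replaced by $a_{\rm eff}=\sqrt{(2/k)\log N}$.** The same replacement fails for the other cubics. Here $N$ is the width, $I_k=\int_0^\infty(1+b^2)^{-k/2}\,db$, and $T_*$ is the MLP's learning time in the regimes of Theorem 2.

## 1 Introduction

Why should a few scalars describe a network whose neurons all behave differently?

For a normalized Hermite target $h_\alpha$ of degree $k=|\alpha|$, the feature ODE of Turnbull, Ottlik and Simon [1] is gradient flow on $\mathcal L_1$, where

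$$
\mathcal L_\kappa(a,b)=\tfrac12\big(1-\kappa\,\tilde c\,b\,a^\alpha\big)^2,\qquad a^\alpha=\prod_i a_i^{\alpha_i},\qquad \tilde c=|\sigma^{(k)}(0)|\prod_i\gamma_i^{\alpha_i/2}.
$$

Here $\sigma$ is the activation and $\gamma_i\ll1$ are the data variances. They derive this equation from a model without individual neurons. It nevertheless tracks MLPs whose neurons visibly specialize, and they leave this agreement unexplained.

We prove three results about the MLP, all in fixed dimension and in the small-variance limit.

1. **The ODE is an equation for second moments.** Read $b^2$ as the mean squared readout weight and $a_i^2$ as the diagonal of the neural feature matrix. For products, $\mathrm{He}_2$ and $\mathrm{He}_3$, a fixed-width network with nondegenerate sign-symmetric initialization follows the flow of $\mathcal L_{\kappa(t)}$ down to any fixed loss. Specialization enters only through the gain $\kappa(t)$, and can only raise it (Theorem 1).
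2. **The best-initialized neuron sets the learning time.** For Gaussian initialization and any target of lowest degree $k\geq2$, we find the sharp time at which the output acquires a constant correlation with the target. This holds in a polynomial window of widths, under a trapping condition. It proves the factor $\sqrt2$ between the two quadratics reported in [1] (Theorem 2).
3. **At infinite width the ODE has the right power of $\gamma$ and misses a logarithm.** For products, Gaussian initialization and bounded activations, the MLP reaches any fixed accuracy. The time has matching upper and lower bounds (Theorem 3).

## 2 Related works

**Hermite learning on anisotropic data.** Karkada et al. [2] find experimentally that MLPs learn Hermite polynomials in the order of the kernel eigenvalues $\tilde c^{\,2}$. The feature ODE [1] predicts a time of order $1/\tilde c$. Neither work proves this for an MLP.

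**Timescales under joint training.** Berthier, Montanari and Zhou [3] predict a hierarchy of timescales by matched asymptotics. Gerbelot and Mourrat [4] prove the constant and linear stages and analyze the onset of the quadratic stage. Rawal and DeWeese [5] prove escape laws for deep networks when the target has a linear component. We treat degrees $k\ge2$, where the leading-order neuron dynamics blow up in finite time, and we follow the network beyond that approximation.

**Competition between neurons.** Alternating gradient flows [6] model plateaus as races between independent neurons. Ren et al. [7] obtain sharp recovery times from initial overlaps when teacher and student share an activation. Zhou, Barbier and Goldt [8] use extreme-value statistics to estimate specialization times. The picture of a race comes from this literature. Our contribution is to control the interaction between neurons for a general target and an unrelated activation.

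**Homogeneity.** Approximate balance laws extend those of [9]. The monotonicity of our gain adapts the normalized-margin argument of [10], which is used near small initialization in [11].

**Mean-field analyses.** Chizat and Bach [12] exclude suboptimal limits by finding neurons that would escape from them. Theorem 3 is a quantitative argument in that spirit, and does not assume that the flow converges. Symmetries of mean-field flows are studied in [13].

## 3 The feature ODE with a gain

**Setting.** Fix $d$ and a positive diagonal matrix $\Lambda$. Let $x\sim\mathcal N(0,\Gamma)$ with $\Gamma=\mathrm{diag}(\gamma_i)=\varepsilon^2\Lambda$, and let $z=\Gamma^{-1/2}x$. The target $f^*$ is a fixed function of $z$ with $L^2$ norm $\|f^*\|=1$.

A neuron is a pair $\theta=(u,w)\in\mathbb R\times\mathbb R^d$, and $\langle\cdot\rangle$ denotes the average over the $N$ neurons. Put

$$
f(x)=\langle u\,\sigma(w\cdot x)\rangle,\qquad r=f^*-f,\qquad L=\tfrac12\|r\|^2 .
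$$

The $\mu$P training of [1], in the gradient flow limit, is

$$
\dot\theta=\nabla_\theta\big(u\,\mathbb E[r\,\sigma(w\cdot x)]\big),\qquad u(0)=0, \tag{1}
$$

with $r$ held fixed in the gradient. Let $T_\delta$ be the first time at which $\|r\|=\delta$.

We assume that $\sigma$ is smooth and that each derivative of positive order is bounded. Writing $\sigma_j=\sigma^{(j)}(0)$, we assume $\sigma_0\sigma_1\sigma_k\ne0$. The shifted SiLU, shifted tanh and cosine of [1] all qualify. After flipping the signs of $u$ and $\sigma$ if necessary, $\sigma_k>0$.

An initialization is *mirrored* if the multiset of vectors $w(0)$ is invariant under all coordinate sign flips. *Mirrored Gaussian* initialization consists of $N/2^d$ independent $\mathcal N(0,I)$ vectors with all their sign patterns. Initial variance $a_0^2$ reduces to variance one on replacing $\sigma$ by $a_0\sigma(a_0\,\cdot)$ and $t$ by $t/a_0^2$.

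**The gain.** For the target $h_\alpha$, define

$$
b^2=\langle u^2\rangle,\qquad a_i^2=\langle w_i^2\rangle,\qquad \phi(w)=\frac{w^\alpha}{\sqrt{\alpha!}},\qquad \kappa=\frac{\langle u\,\phi(w)\rangle}{b\,a^\alpha}.
$$

Call $h_\alpha$ *admissible* if it is a product of $k\ge2$ distinct coordinates, or if $\alpha=2e_1$ or $\alpha=3e_1$. For a product, let $\phi^\perp=\phi(w(0))$. In the other two cases, let $\phi^\perp$ be the part of $\phi(w(0))$ orthogonal to $w_1(0)^{k-2}$ under $\langle\cdot\rangle$. Set

$$
\kappa_0=\frac{\langle(\phi^\perp)^2\rangle^{1/2}}{a(0)^\alpha},\qquad A(s)=\prod_i\big(a_i(0)^2+\alpha_is^2\big)^{\alpha_i/2},\qquad T_{\rm ODE}=\frac1{\tilde c}\int_0^\infty\frac{ds}{A(s)} .
$$

The last quantity is the rise time computed in [1].

**Theorem 1.** *Fix an admissible target, a width $N$, a mirrored initialization with $\phi^\perp\neq0$, and $\delta\in(0,1)$. Let $\varepsilon\to0$ and $t_0=\sqrt\varepsilon/\tilde c$. Then $T_\delta$ is finite for small $\varepsilon$, the neural feature matrix $\langle ww^\top\rangle$ equals $\mathrm{diag}(a_i^2)$, and the following hold uniformly on $[t_0,T_\delta]$.*

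*(a) The MLP follows the feature ODE with gain $\kappa$:*

$$
L=\mathcal L_\kappa+o(1),\qquad \dot b=-(1+o(1))\,\partial_b\mathcal L_\kappa,\qquad \dot a_i=-(1+o(1))\,\partial_{a_i}\mathcal L_\kappa\quad(\alpha_i>0).
$$

*Moreover $a_i^2=a_i(0)^2+\alpha_ib^2+o(1+b^2)$ for every $i$.*

*(b) We have $\kappa(t_0)\to\kappa_0$, and $\kappa(t)\ge(1-o(1))\,\kappa(s)$ whenever $s\le t$.*

*(c) We have $T_\delta\le(1+o(1))\,T_{\rm ODE}/\kappa_0$.*

*(d) For a product target and initial weights $\pm1$, $\kappa\equiv1$. The feature ODE is then asymptotically exact.*

For mirrored Gaussian initialization, $\kappa_0\to1$ as $N\to\infty$ by the law of large numbers. So a wide network starts on the feature ODE with the correct constant.

The reason for (b) is the Cauchy–Schwarz inequality

$$
-\dot L=\langle\dot u^2\rangle+\sum_i\langle\dot w_i^2\rangle\ \ge\ \dot b^2+\sum_i\dot a_i^2 . \tag{2}
$$

Equality holds when, in each coordinate, all neurons grow at the same relative rate. That is the feature ODE. When the rates differ, the extra decrease in the loss appears as growth of $\kappa$. See Appendix A.

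**The learning time.** Now let $f^*$ be any target whose lowest Hermite degree is $k\ge2$. Define

$$
P(w)=\frac{\sigma_k}{k!}\,\mathbb E\big[f^*(z)\,(w\cdot\Lambda^{1/2}z)^k\big],\qquad p=\max_{|w|=1}|P(w)|>0,
$$

$$
T_*=\frac{I_k}{\sqrt k\;p\;\varepsilon^{k}\,(2\log N)^{(k-1)/2}} . \tag{3}
$$

One more condition keeps a neuron correlated with the target after it leaves the Taylor regime. Let $\Psi(W)=\mathbb E[f^*\sigma(W\cdot\Lambda^{1/2}z)]$. Let $\omega\equiv1$ if $\sigma$ is bounded, and $\omega(W)=\sqrt{1+|W|^2}$ otherwise. The *trapping condition* is:

> **(T)** There are arbitrarily small $c>0$ with $\ \inf_{|\Psi|=c\omega}\big(|\nabla\Psi|-c|\nabla\omega|\big)>0$.

Appendix B.4 verifies (T) for the cosine with every target, for the shifted tanh with every even target, and for the shifted SiLU with every target of pure Hermite degree two.

**Theorem 2.** *Use i.i.d. or mirrored Gaussian initialization, and let $N\to\infty$ with $\varepsilon\le N^{-c_0}$ for some fixed $c_0>0$.*

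*(a) For each $\nu>0$, $\ \sup_{t\le(1-\nu)T_*}\|f_t\|\to0$ in probability.*

*(b) Suppose that (T) holds and that $\varepsilon^{-(k-1)-\zeta}\le N\le\varepsilon^{-k+\zeta}$ for some fixed $\zeta>0$. There is $g_0>0$, depending only on $f^*,\sigma,\Lambda$, such that the first time with $\mathbb E[f_tf^*]=g_0$ is $(1+o(1))T_*$ in probability.*

*(c) Suppose instead that the target is admissible and the initialization is mirrored. For all $\delta\in(0,1)$ and $\nu>0$,*

$$
\lim_{N\to\infty}\mathbb P\Big(\limsup_{\varepsilon\to0}|T_\delta/T_*-1|>\nu\Big)=0 .
$$

Part (b) needs no symmetry. Part (c) says that the whole loss drop occurs at time $T_*$. See Appendix B.

**Example calculations.** For $f^*=h_\alpha$ we have $\varepsilon^kP=\tilde c\,\phi$. Its maximum on the unit sphere is at $w_i^2=\alpha_i/k$. Hence

$$
T_*=\frac{I_k}{\tilde c\;a_{\rm eff}^{\,k-1}}\sqrt{\prod_i\frac{\alpha_i!}{\alpha_i^{\alpha_i}}},\qquad a_{\rm eff}=\sqrt{\tfrac2k\log N}.
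$$

**Products.** The square root equals one. So $T_*$ is the ODE's rise time started from $a_i(0)=a_{\rm eff}$.

**Quadratic targets.** At equal $\tilde c$ and $N$, the time for $\mathrm{He}_2$ is smaller than that for $z_1z_2$ by exactly $\sqrt2$, as the ODE predicts.

**Cubic targets.** At equal $\tilde c$ and $N$, the times for $\alpha=(3),(2,1),(1,1,1)$ are in ratio $1:1.5:2.12$. The ODE gives $1:1.36:1.73$.

## 4 At infinite width, the feature ODE misses a logarithm

At $N=\infty$, the bracket $\langle\cdot\rangle$ is an expectation over $w(0)\sim\mathcal N(0,I)$. For bounded $\sigma$, equation (1) has a unique global solution by the standard fixed-point argument [14]. Formula (3) would now give a learning time of zero. However, the earliest neurons carry too little mass to affect the output.

**Theorem 3.** *Let $N=\infty$, let $\sigma$ be bounded, and let $f^*=z_1\cdots z_k$ with $k\ge2$. Put*

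$$
t_*=\frac1{\tilde c\,(\log(1/\varepsilon))^{(k-1)/2}} .
$$

*There are $c,C>0$ such that, for every fixed $M>0$,*

$$
\lim_{\varepsilon\to0}L(ct_*)=\tfrac12,\qquad \limsup_{\varepsilon\to0}L(Mt_*)\le C/M .
$$

*In particular, $T_\delta\asymp T_{\rm ODE}\,(\log(1/\varepsilon))^{-(k-1)/2}$ for each fixed $\delta\in(0,1)$.*

The proof never needs to follow a neuron with an order-one preactivation. If the loss stayed large, small neurons would keep growing along the feature ODE. Their motion would dissipate more than the entire initial loss. See Appendix C.

## 5 Outlook & Conclusion

In the settings above, the feature ODE succeeds because homogeneity determines the second moments up to one scalar, and Gaussian tails change the learning time only logarithmically.

Three limitations remain. We do not treat targets with a linear part, including staircases. Complete learning is proved only for admissible targets, while Theorem 2(b) gives a constant correlation. Finally, all results are asymptotic at fixed $d$, and we have not tested how accurate their constants are at experimental sizes.

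## References

[1] J. Turnbull, B. Ottlik, J. Simon. A "feature ODE" describing the learning behavior of shallow MLPs on simple functions. arXiv:2610.25652.

[2] D. Karkada, J. Turnbull, Y. Liu, J. Simon. Predicting kernel regression learning curves from only raw data statistics. arXiv:2510.14878.

[3] R. Berthier, A. Montanari, K. Zhou. Learning time-scales in two-layers neural networks. arXiv:2303.00055.

[4] C. Gerbelot, J.-C. Mourrat. Singular perturbations and hierarchical learning in two-layer neural networks. arXiv:2607.10869.

[5] D. Rawal, M. DeWeese. A theory of saddle escape in deep nonlinear networks. arXiv:2605.01288.

[6] D. Kunin et al. Alternating gradient flows: a theory of feature learning in two-layer neural networks. 2025.

[7] Y. Ren, E. Nichani, D. Wu, J. Lee. Emergence and scaling laws in SGD learning of shallow neural networks. arXiv:2504.19983.

[8] S. Zhou, J. Barbier, S. Goldt. Mesoscopic learning dynamics of extensive-width neural networks. arXiv:2610.23779.

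[9] S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models. NeurIPS 2018.

[10] K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR 2020.

[11] A. Kumar, J. Haupt. Early directional convergence in deep homogeneous neural networks for small initializations. 2024.

[12] L. Chizat, F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. NeurIPS 2018.

[13] K. Hajjar, L. Chizat. On the symmetries in the dynamics of wide two-layer neural networks. 2023.

[14] S. Mei, T. Misiakiewicz, A. Montanari. Mean-field theory of two-layers neural networks: dimension-free bounds and kernel limit. arXiv:1902.06015.

## A Derivation of the feature ODE with a gain

### A.1 Identities used throughout

Let $g=\mathbb E[ff^*]$ and $\Delta=\frac12-L=g-\frac12\|f\|^2$. Since (1) is a gradient flow started at $f=0$,

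$$
\dot\Delta=\langle|\dot\theta|^2\rangle,\qquad 0\le\Delta\le g,\qquad \|f\|^2\le2g,\qquad \|r\|\le1. \tag{4}
$$

Gaussian integration by parts gives

$$
\mathbb E[fh_\beta]=\frac{\gamma^{\beta/2}}{\sqrt{\beta!}}\big\langle u\,B_{|\beta|}(w)\,w^\beta\big\rangle,\qquad B_j(w)=\mathbb E\,\sigma^{(j)}(w\cdot x), \tag{5}
$$

where $B_j=\sigma_j+O(\varepsilon^2|w|^2)$ and $\nabla B_j=O(\varepsilon^2|w|)$.

In the rest of this appendix, constants may depend on $N$, the initialization and $\delta$.

### A.2 The modes allowed by symmetry

For $s\in\{\pm1\}^d$, the flow commutes with $(u,w)\mapsto(s^\alpha u,(s_iw_i)_i)$. By uniqueness, the multiset of neurons stays invariant under these maps. So $\langle ww^\top\rangle$ is diagonal, and $f$ contains only modes $\beta\equiv\alpha \pmod 2$.

Besides $g\,h_\alpha$, the output can therefore contain:

- a tail $f_{\rm tail}$ of degree at least $k+2$;
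- when $\alpha=ke_1$, the mode $(k-2)e_1$, with coefficient $F$;
- when $\alpha=ke_1$, the modes $(k-2)e_1+2e_j$ for $j\ne1$, with coefficients $f_j$.

For products, set $F=f_j=0$. Then

$$
\Delta=g-\tfrac12g^2-\tfrac12F^2-\tfrac12\sum_jf_j^2-\tfrac12\|f_{\rm tail}\|^2. \tag{6}
$$

Let $D_0$ be the derivative along the scaling of all $u$, and $D_i$ the derivative along the scaling of all $w_i$. Thus $b\dot b=D_0\Delta$ and $a_i\dot a_i=D_i\Delta$. Put $\alpha_0=1$, $R=1+b$ and $U=\varepsilon^kbR^k$.

Suppose that all $a_i\lesssim R$, that $a_i\asymp R$ when $\alpha_i>0$, and that $\varepsilon R=o(1)$. Every neuron then has $|u|\lesssim b$ and $|w|\lesssim R$. By (5) and Taylor's theorem, for $0\le i\le d$,

$$
\begin{aligned}
&g=\kappa\tilde c\,ba^\alpha+O(\varepsilon^2R^2U), && D_ig=\alpha_ig+O(\varepsilon^2R^2U),\\
&|D_iF|\lesssim|F|+U, && |f_j|+|D_if_j|\lesssim Ua_j^2/R^2,\\
&\|f_{\rm tail}\|+\|D_if_{\rm tail}\|\lesssim\varepsilon^2R^2U. &&
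\end{aligned}\tag{7}
$$

When $\alpha=ke_1$, take gradients in the neuron-averaged metric, with norm $|\cdot|_N$. Formula (5) gives $|\nabla F|_N\asymp(\varepsilon R)^{k-2}$. The part of $f$ of degree at least $k$ has gradient $O(\varepsilon^kR^k)$. Hence

$$
\dot\theta=-F\nabla F+O(\varepsilon^kR^k),\qquad \dot F=-F|\nabla F|_N^2+O(\varepsilon^kR^k|\nabla F|_N). \tag{8}
$$

So there is $C_0$ such that $|F|$ strictly decreases whenever $|F|\ge C_0\varepsilon^2R^2$.

### A.3 The initial layer

While the neurons remain near their initial values, (8) gives $|F|\lesssim\varepsilon^2$ and $|\dot\theta|\lesssim\varepsilon^k$. Thus $\theta=\theta(0)+O(\sqrt\varepsilon)$ on $[0,t_0]$. On that interval,

$$
\dot u/\tilde c=\phi(w(0))-m(t)\,w_1(0)^{k-2}+O(\sqrt\varepsilon),
$$

where the bounded scalar $m(t)$ is common to all neurons and vanishes for products.

When $\alpha=ke_1$, the bound on $F$ also gives $\langle u\,w_1(0)^{k-2}\rangle=O(\varepsilon)$. In every case, therefore, $u(t_0)=\sqrt\varepsilon\,\phi^\perp+O(\varepsilon)$. It follows that $b(t_0)\asymp\sqrt\varepsilon$ and $\kappa(t_0)\to\kappa_0$.

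### A.4 Proof of Theorem 1

Let $e_0=\varepsilon^{1/(k+1)}$. Consider the maximal interval starting at $t_0$ on which $g\le1-\delta/2$ and

$$
\begin{gathered}
\kappa\ge\kappa_0/2,\qquad b\ge b(t_0)/2,\qquad \varepsilon^2R^2\le e_0,\qquad |F|\le C_0\varepsilon^2R^2,\\
|a_i^2-a_i(0)^2-\alpha_ib^2|\le\sqrt{e_0}\,R^2 .
\end{gathered}\tag{9}
$$

All these inequalities are strict at $t_0$, after enlarging $C_0$ if needed.

On this interval (7) applies. Since $\kappa\le N^{k/2}$, we have $g\asymp U$. Thus $U\lesssim1$ and $\varepsilon R\lesssim e_0$. When $\alpha=ke_1$ we have $k\le3$, and so

$$
\frac{F^2}U\lesssim\frac{(\varepsilon R)^{4-k}}b\lesssim\sqrt\varepsilon,\qquad \frac{(Ua_j^2/R^2)^2}U\lesssim U(R^{-4}+e_0)\lesssim e_0\quad(j\neq1).
$$

Substituting in (6) and (7) yields

$$
\Delta=g-\tfrac12g^2+O(e_0g),\qquad D_i\Delta=\alpha_i\,g(1-g)+O(e_0g). \tag{10}
$$

In particular $\dot b>0$, so by (8) the bound on $F$ cannot be reached. Also $\frac d{dt}(a_i^2-\alpha_ib^2)=O(e_0b\dot b)$, which improves the last bound in (9) to $O(e_0R^2)$.

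Next, put $\hat g=1-\|r\|$, so that $\Delta=\hat g-\hat g^2/2$. By (10), $\hat g=(1+O(e_0))g$. By (2) and (10),

$$
(1-\hat g)\,\dot{\hat g}\ \ge\ \dot b^2+\sum_{i:\,\alpha_i>0}\dot a_i^2\ \ge\ (1-O(e_0))\,g(1-g)\,\frac d{dt}\log(ba^\alpha).
$$

Therefore $\frac d{dt}\log\hat g\ge(1-O(e_0))\frac d{dt}\log(ba^\alpha)$. The increasing function $\log(ba^\alpha)$ varies by $O(\log(1/\varepsilon))$ in total, and $\kappa=(1+O(e_0))\,\hat g/(\tilde c\,ba^\alpha)$. Hence

$$
\kappa(t)\ge\big(1-O(e_0\log(1/\varepsilon))\big)\kappa(s)\qquad(s\le t).
$$

No condition in (9) can therefore end the interval. Since $\dot b\gtrsim\varepsilon^k$ and $R\lesssim e_0/\varepsilon$, the interval is finite. It ends with $g=1-\delta/2$, which is after $T_\delta$. Statements (a) and (b) follow from (7), (10) and the last display.

By (a), $\tilde c\,dt=(1+o(1))\,db/[\kappa A(b)(1-g)]$. For fixed $M$, we have $g=o(1)$ while $b\le M$, and the range $b>M$ contributes $O(M^{1-k})$. So, uniformly in $t_1\in[t_0,T_\delta]$,

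$$
\tilde c\,(T_\delta-t_1)\le\frac1{\kappa(t_1)}\int_{b(t_1)}^\infty\frac{ds}{A(s)}+o(1). \tag{11}
$$

Taking $t_1=t_0$ proves (c). In case (d), the neurons form a single orbit of the sign flips. Then $|\langle uw^\alpha\rangle|=ba^\alpha$, and the positive number $\kappa$ equals one. ∎

## B Rise time derivations for the MLP

Here constants do not depend on $N$ or $\varepsilon$. Primes denote derivatives in $\tau=\varepsilon^kt$. Put

$$
\rho=\sqrt{2\log N},\qquad s_*=\frac{I_k}{p\sqrt k},\qquad \tau_*=\varepsilon^kT_*=s_*\rho^{1-k}.
$$

### B.1 A free neuron

The *free flow* is $\theta'=\nabla(uP(w))$. Started at $(0,w_0)$, it conserves $|w|^2-ku^2$. If $|w_0|\le1$, then $|u'|\le p(1+ku^2)^{k/2}$. Such solutions are therefore uniformly bounded on $[0,s]$ for each $s<s_*$. If $w_0$ is a unit maximizer of $|P|$, then $w$ stays on its ray, equality holds, and the solution blows up at time $s_*$.

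Define the *margin* $\mu=uP(w)/|\theta|^{k+1}$. Euler's identity and Cauchy–Schwarz give

$$
\nabla\mu\cdot\nabla(uP)\ge0,\qquad |\nabla\mu|\lesssim1/|\theta|. \tag{12}
$$

### B.2 The race between neurons

**Proposition 4.** *There are $\mu_0,\eta_0>0$, depending only on $f^*,\sigma,\Lambda$, with the following property. Fix $\eta\in(0,1)$ and $\nu\in(0,\eta/4]$, and let*

$$
R_1=\min\big(\eta_0/\varepsilon,\ N^{(1-\eta)/(k-1)}\big).
$$

*Let $\tau_1$ be the first time at which some neuron has $|\theta|=R_1$. With probability tending to one as $N\to\infty$, simultaneously for all $\varepsilon\le N^{-c_0}$:*

1. *$|\tau_1/\tau_*-1|\le\nu$ and $\sup_{\tau\le\tau_1}\|f\|=o(1)$;*
2. *at time $\tau_1$, that neuron has $\mu\ge\mu_0$;*
3. *at time $\tau_1$, $\ \Delta\gtrsim\varepsilon^kR_1^{k+1}/N$ and $\langle u^2\rangle\lesssim1+N^{\eta/2-1}R_1^2$.*

*Proof.* **The initialization.** Gaussian tail bounds and the law of large numbers give the following with probability tending to one.

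- All $|w(0)|\le(1+o(1))\rho$, and some $w(0)/\rho$ is within $o(1)$ of a unit maximizer of $|P|$.
- At most $N^{\eta/2}$ neurons have $|w(0)|>(1-\eta/4)\rho$. Call the others *ordinary*.
- $\langle|w(0)|^{k+1}\rangle\lesssim1$, and the Gram matrix $\langle w(0)^{\beta+\beta'}\mathbf 1_{|w(0)|\le1}\rangle_{|\beta|,|\beta'|<k/2}$ is uniformly positive definite.

The rest of the proof is deterministic.

**The interaction.** Let $H=\langle|\theta|^{k+1}\rangle$. Since $|\Psi(\varepsilon w)|\lesssim\varepsilon^k|w|^k$, (4) gives

$$
\|f\|^2\lesssim\varepsilon^kH,\qquad \int_0^\tau\langle|\theta'|^2\rangle=\varepsilon^{-k}\Delta\lesssim H. \tag{13}
$$

Let $Q_\tau$ consist of the Taylor terms of degree less than $k/2$ of the function $w\mapsto\varepsilon^{-k}\mathbb E[f\sigma(w\cdot x)]$. Write $\|Q\|$ for the norm of its coefficients. With $j=\lceil k/2\rceil$, the Taylor remainder contributes $O(\varepsilon^{j-k}\|f\|\,|\theta|^j)$ to $\theta'$. So, while $\varepsilon|\theta|\le1$,

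$$
\theta'=\nabla(uP)-\nabla(uQ)+O\big(\varepsilon|\theta|^{k+1}+\sqrt H\,|\theta|^{k/2}\big). \tag{14}
$$

Let $R(\tau)$ be the larger of $2\rho$ and the largest neuron norm attained up to time $\tau$. Define

$$
e(\tau)=\|Q\|\,R^{(k-3)_+/2}+\sqrt H\,R^{k/2-1}.
$$

Then $\theta'=\nabla(uP)+O\big(\varepsilon|\theta|^{k+1}+e\,(1+|\theta|)\big)$. Stop at the first time $\bar\tau$ at which

$$
\tau=(1+\nu)\tau_*,\qquad\text{or}\qquad R=R_1,\qquad\text{or}\qquad \int_0^\tau e=\rho^{-1/2}.
$$

All estimates below are on $[0,\bar\tau]$.

**Step 1: comparison with the free flow.** For $1\le\ell\lesssim\rho$, consider $\theta/\ell$ in the time $\ell^{k-1}\tau$. While bounded, it solves the free equation up to an error of $L^1$ norm $o(1)$. By Gronwall's inequality it stays within $o(1)$ of the free solution.

Take $\ell=1+|w(0)|$. Since $(1-\eta/4)^{k-1}(1+\nu)<1$, every ordinary neuron satisfies $|\theta|\lesssim1+|w(0)|$. Neurons with $|w(0)|\le1$ move by $o(1)$. All neurons remain $O(\rho)$ up to time $(1-\nu)\tau_*$.

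**Step 2: large neurons grow quickly.** Suppose a neuron reaches norm $2\rho$, and take $\ell=\rho$. The corresponding free solution has moved a distance at least $1-o(1)$ in time at most $2s_*$. Along it,

$$
uP=\int|\theta'|^2\ge\frac{1-o(1)}{2s_*}.
$$

So the neuron has $\mu\ge2\mu_0$ at that time, where $\mu_0=2^{-k-4}/s_*$.

While $\mu\ge\mu_0$ and $|\theta|\ge\rho$, equations (12) and (14) give, for small $\eta_0$,

$$
(\log|\theta|)'\ge\mu_0|\theta|^{k-1}-Ce,\qquad \mu'\ge-C\varepsilon|\theta|^k-Ce. \tag{15}
$$

The first inequality implies $\int\varepsilon|\theta|^k\le2\eta_0/\mu_0$. Choose $\eta_0\ll\mu_0^2$. Then (15) shows that both conditions persist.

A neuron of norm $\ell\ge2\rho$ therefore doubles within time $O(\ell^{1-k})$. For $\ell=2\rho,4\rho,8\rho,\dots$, let $J_\ell=\{\tau\le\bar\tau:\ell\le R<2\ell\}$. We obtain

$$
|J_\ell|\lesssim\ell^{1-k}. \tag{16}
$$

For the first interval this follows from $\bar\tau\le2\tau_*$.

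**Step 3: the interaction is small.** By Step 1 and $R^{k-1}\le N^{1-\eta}$,

$$
H\lesssim1+N^{\eta/2-1}R^{k+1}\le1+N^{-\eta/2}R^2. \tag{17}
$$

So on $J_\ell$ we have $\sqrt H\lesssim M_\ell:=1+N^{-\eta/4}\ell$. There are $O(\log N)$ scales, and hence $\sum_\ell M_\ell/\ell\lesssim1/\rho$. We bound the integral of each term of $e$ by this sum.

By (16), the second term contributes $O(M_\ell\,\ell^{-k/2})$ on $J_\ell$, as required.

For the first term, suppose $k\ge3$. Neurons with $|w(0)|\le1$ satisfy $u'=-Q(w)+O(1+\sqrt H)$. Their Gram matrix remains positive definite by Step 1, so

$$
\|Q\|^2\lesssim\langle u'^2\rangle+1+H.
$$

By (13), $\int_{J_\ell}\|Q\|^2\lesssim M_\ell^2$. Cauchy–Schwarz and (16) then give

$$
\int_{J_\ell}\|Q\|R^{(k-3)/2}\lesssim M_\ell\,\ell^{(1-k)/2}\,\ell^{(k-3)/2}=M_\ell/\ell .
$$

If $k=2$, then $Q=\varepsilon^{-2}\sigma_0\langle uB_0(w)\rangle$ is a scalar. Differentiating with (14),

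$$
\varepsilon^2Q'=-\sigma_0\langle B_0\rangle\,Q+O\big(\langle|\theta|^2\rangle+\sqrt H\langle|\theta|\rangle\big).
$$

For small $\eta_0$ we have $\sigma_0\langle B_0\rangle\ge\sigma_0^2/2$. As in (17), $\langle|\theta|\rangle\lesssim1$ and $\langle|\theta|^2\rangle\lesssim M_\ell$ on $J_\ell$. Since $Q(0)=0$, integrating the resulting inequality for $|Q|$ gives $\int|Q|\lesssim\sum_\ell M_\ell/\ell$.

In both cases $\int_0^{\bar\tau}e\lesssim1/\rho$. The third stopping condition therefore never occurs.

**Step 4: conclusion.** Since $R_1/\rho\to\infty$, Step 1 gives $\tau_1\ge(1-\nu)\tau_*$. Fix a large $K$. Unless $\tau_1$ comes first, the neuron initialized near the maximizer reaches norm $K\rho$ before time $\tau_*$, again by Step 1. By (16), $R$ then reaches $R_1$ within time $O((K\rho)^{1-k})<\nu\tau_*$. This locates $\tau_1$.

Equations (13) and (17) give $\|f\|^2\lesssim\varepsilon^k+N^{-\eta/2}\varepsilon^{k-2}=o(1)$. The margin bound is Step 2, and the bound on $\langle u^2\rangle$ follows as in (17).

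Finally, while $R$ grows from $R_1/2$ to $R_1$, the winning neuron moves at least $R_1/2$ in time $O(R_1^{1-k})$. By (13) and Cauchy–Schwarz, $\varepsilon^{-k}\Delta\gtrsim R_1^{k+1}/N$. ∎

### B.3 Proof of Theorem 2

Part (a) is item 1 of Proposition 4.

**Part (b).** Choose $\eta$ so small that $R_1=\eta_0/\varepsilon$. Let $W=\varepsilon w$ for the winning neuron, and suppose $u>0$. The other sign is symmetric. At time $\tau_1$, for small $\eta_0$,

$$
\Psi(W)\ge\mu_0\eta_0^k-C\eta_0^{k+1}\ge\mu_0\eta_0^k/2.
$$

Choose $c<\mu_0\eta_0^k/4$ as in (T), and let $\iota>0$ be a lower bound for the infimum there. The neuron starts in the region $\{\Psi>c\omega\}$, and

$$
\dot W=\varepsilon^2u\,\big(\nabla\Psi+O(\|f\|)\big),\qquad \dot u=\Psi+O(\omega\|f\|).
$$

On the boundary $\Psi=c\omega$ we have $c|\nabla\omega|\le|\nabla\Psi|-\iota$. Hence

$$
\frac d{dt}(\Psi-c\omega)\ge\varepsilon^2u\,|\nabla\Psi|\,\big(\iota-C\|f\|\big).
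$$

So there is a constant $\delta_0>0$ such that, while $\|f\|\le\delta_0$, the neuron stays in the region and $\dot u\ge c/2$. During that time $\dot\Delta\ge c^2/(4N)$. Since $\Delta\le1/2$, the norm $\|f\|$ reaches $\delta_0$ within a further time $O(N)=o(T_*)$. By (4), $g\ge g_0:=\delta_0^2/2$ at that time. Part (a) gives the matching lower bound.

**Part (c).** Take $\eta=1/(k+1)$, fix a large $N$, and let $\varepsilon\to0$. Then $R_1=N^{(1-\eta)/(k-1)}$. By item 1, $t_1=\varepsilon^{-k}\tau_1$ lies in $[t_0,T_\delta]$. At that time $g\to0$, so (10) gives $\Delta=(1+o(1))\,\kappa\tilde c\,bA(b)$.

With probability tending to one, all $a_i(0)\in[1/2,2]$. In that case $A(b)\int_b^\infty ds/A(s)\lesssim1+b$, uniformly in $N$. By (11) and item 3,

$$
\limsup_{\varepsilon\to0}\ \tilde c\,(T_\delta-t_1)\lesssim\frac{1+N^{\eta/2-1}R_1^2}{R_1^{k+1}/N}\le N^{-1/(k-1)}+N^{-1/2}.
$$

This is $o(\tau_*)$ as $N\to\infty$. ∎

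### B.4 The trapping condition

If $\sigma$ is bounded and $\Psi\to0$ at infinity, the nonzero level sets of $\Psi$ are compact. Sard's theorem then gives (T). For the cosine, the decay is the Riemann–Lebesgue lemma. For the shifted tanh, every $L^2$ limit of $\sigma(W\cdot\Lambda^{1/2}z)$ as $|W|\to\infty$ is an odd function, so the decay holds for even targets.

Now let $\sigma(y)=\mathrm{SiLU}(y+\frac12)$, and let $f^*$ have pure degree two. By (5),

$$
\Psi(W)=P(W)\,\beta(|\Lambda^{1/2}W|)/\sigma_2,\qquad \beta(s)=\mathbb E\,\sigma''(s\xi),\quad\xi\sim\mathcal N(0,1).
$$

The difference $\sigma'(y)-\sigma'(0)$ has the sign of $y$. So $s\beta(s)=\mathbb E[\xi(\sigma'(s\xi)-\sigma'(0))]$ is positive for $s>0$, and it tends to $1/\sqrt{2\pi}$. Since $\beta(0)=\sigma_2>0$, we get $\beta(s)\asymp1/(1+s)$.

Write $\hat W=W/|W|$ and $\vartheta=|W|/(1+|W|)$. On $\{|\Psi|=c\omega\}$ we have $\vartheta^2|P(\hat W)|\asymp c$. Let $m$ be the smallest absolute value of a nonzero eigenvalue of the quadratic form $P$. Its spherical gradient has squared norm at least $4(m|P|-P^2)$.

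If $|P(\hat W)|\le m/2$, the tangential gradient of $\Psi$ is therefore $\gtrsim\vartheta|P(\hat W)|^{1/2}\asymp\sqrt c$. Otherwise $|W|\asymp\sqrt c$ for small $c$, and the radial derivative has size $\asymp\sqrt c$. In both cases $|\nabla\Psi|\gtrsim\sqrt c\gg c$, which proves (T).

## C The infinite-width network

### C.1 A common clock

As in Appendix A.2, uniqueness makes $f$ odd in each of $z_1,\dots,z_k$ and even in the other coordinates. The function $\mathbb E[r\sigma(w\cdot x)]$ has the same parities in $w$. Integrating its mixed derivative in $w_1,\dots,w_k$ gives

$$
\mathbb E[r\sigma(w\cdot x)]=\tilde c\;w_1\cdots w_k\;q_t(\varepsilon w), \tag{18}
$$

$$
q_t(W)=\frac1{\sigma_k}\int_{[0,1]^k}\mathbb E\big[r\,z_1\cdots z_k\,\sigma^{(k)}(W^s\cdot\Lambda^{1/2}z)\big]\,ds .
$$

Here $W^s$ is $W$ with its first $k$ coordinates multiplied by $s_1,\dots,s_k$. The function $q_t$ is even, and it and its first two derivatives are uniformly bounded. Its value at the origin is $\chi(t):=\mathbb E[rf^*]\in[-1,1]$. Hence

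$$
q_t=\chi+O(|W|^2),\qquad \nabla q_t=O(|W|),\qquad \nabla^2q_t=O(1). \tag{19}
$$

### C.2 The lower bound

By (18), $|\dot\theta|\lesssim\tilde c\,|\theta|^k$ while $\varepsilon|\theta|\le1$. Choose $K$ so that the neurons with $|w(0)|>K\sqrt{\log(1/\varepsilon)}$ have mass at most $\varepsilon^{k+1}$. Since $\sigma$ is bounded, these neurons have $|u|\lesssim t$, and they contribute $O(\varepsilon)$ to $g$ at times $t\le t_*$.

For small $c$, the other neurons stay below $2K\sqrt{\log(1/\varepsilon)}$ until time $ct_*$. They contribute $O(\varepsilon^k\log^{(k+1)/2}(1/\varepsilon))$. Thus $\Delta(ct_*)\le g(ct_*)\to0$.

### C.3 The upper bound

**Rescaling.** Let $\rho=\sqrt{\log(1/\varepsilon)}/C_1$. Divide all weights by $\rho$, use the time $\tau=\tilde c\rho^{k-1}t$, and put $\tilde\varepsilon=\varepsilon\rho$. Then

$$
\theta'=\nabla\big(u\,w_1\cdots w_k\,q(\tilde\varepsilon w)\big),\qquad \int_0^\infty\langle|\theta'|^2\rangle\,d\tau\lesssim\varepsilon^{-k}, \tag{20}
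$$

where the second statement is (4). Fix $C_1$ so large that the initial density on $[-2,2]^d$ is at least $\varepsilon^{1/2}$.

Define the clock $S(\tau)=\int_0^\tau\chi$. In the original variables, $\frac d{dt}\langle u^2\rangle=2\mathbb E[rf]=2(\chi-\|r\|^2)$. Since $u(0)=0$ and the loss decreases,

$$
S(\tau)\ge\int_0^\tau\|r\|^2\ge2\tau L(\tau)\ge0 .
$$

It therefore suffices to prove the following.

> **Claim.** For each fixed $T\ge1$ and all small $\varepsilon$, we have $S<2I_k$ on $[0,T]$.

Suppose the claim fails. Constants below may depend on $T$.

**Step 1: coordinates.** On the open set where $w_1,\dots,w_k>0$ and $v^2+w_i^2-u^2>0$ for all $v\ge u$ and $i\le k$, define

$$
J_i=w_i^2-u^2\quad(i\le k),\qquad \psi=\int_u^\infty\prod_{i\le k}(v^2+J_i)^{-1/2}\,dv,\qquad y=(w_{k+1},\dots,w_d).
$$

Since $\partial_u\psi<0$ at fixed $J$, these are smooth coordinates. The variable $\psi$ is the remaining rise time of the feature ODE started from this neuron. If $q$ were exactly $\chi$, we would have $\psi'=-\chi$ and $J'=y'=0$.

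Put $R=(I_k/\psi)^{1/(k-1)}$ and

$$
\mathcal D=\{0<\psi\le I_k+\nu_1,\ \ |J_i-1|\le\nu_1R^2,\ \ |y|\le R\}.
$$

The coordinates $\psi,J,y$ are homogeneous in $\theta$, of degrees $1-k$, $2$ and $1$. For $\theta\in\mathcal D$, the point $\theta/R$ has $\psi=I_k$, and its $J$ lies within $O(\nu_1)$ of the segment from $0$ to $(1,\dots,1)$. For small $\nu_1$, these points form a relatively compact subset of the coordinate domain. Hence $w_i\asymp R$ for $i\le k$, and $|\theta|\lesssim R$, on $\mathcal D$.

By (19) and homogeneity, on $\mathcal D$,

$$
\psi'=-\chi+O(\tilde\varepsilon^2R^2),\qquad J'=O(\tilde\varepsilon^2R^{k+3}),\qquad y'=O(\tilde\varepsilon^2R^{k+2}). \tag{21}
$$

Moreover, if $\psi,J,y$ are measured in units $R^{1-k},R^2,R$, the Jacobian of this vector field is $O(\tilde\varepsilon^2R^{k+1})$.

We use initial points with $|y|\le1/4$ and $(w_1,\dots,w_k)$ near $(1,\dots,1)$. Parametrize them smoothly by $y$, the direction of $(w_1,\dots,w_k)$, and the initial value $\psi_0$. Choose a small neighborhood of directions and $\nu\ll\nu_1$ so that $|\psi_0-I_k|\le3\nu$ implies $|J_i-1|\le\nu_1/4$.

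**Step 2: record times.** The clock need not be monotone, so we use the idea of Riesz's rising sun lemma. Let $\lambda=\nu/(2T)$ and $G(\tau)=S(\tau)-\lambda\tau$. Let $E$ be the set of $\tau_2\in[0,T]$ such that

$$
G(\tau_2)=\max_{[0,\tau_2]}G\in[I_k-\nu,I_k].
$$

Since the claim fails, the 2-Lipschitz function $G$ maps $E$ onto this interval. So $|E|\ge\nu/2$. Every $\tau_2\in E$ satisfies

$$
S(\tau_2)-S(\tau)\ge\lambda(\tau_2-\tau)\quad(\tau\le\tau_2),\qquad \chi(\tau_2)\ge\lambda,\qquad |S(\tau_2)-I_k|\le\nu. \tag{22}
$$

**Step 3: a shrinking tube.** Fix $\tau_2\in E$. Define

$$
R_2=\varepsilon^{-(k+3/4)/(k+1)},\qquad h=R_2^{1-k},\qquad \ell(\tau)=h+\tau_2-\tau,\qquad \bar\psi(\tau)=h+S(\tau_2)-S(\tau).
$$

Note that $\tilde\varepsilon R_2\to0$. By (22) and $S\ge0$, we have $\lambda\ell\le\bar\psi\le\min(\ell,\,I_k+2\nu)$ on $[0,\tau_2]$.

The *wide tube* is $|\psi-\bar\psi|\le\lambda\ell/2$, and the *narrow tube* has half that width. In the wide tube, $R\asymp\ell^{-1/(k-1)}\le R_2$. Integrating (21) there, $J$ changes by $O(\tilde\varepsilon^2R^4)=o(R^2)$ and $y$ changes by $O(\tilde\varepsilon^2R^3)=o(R)$. So our trajectories remain in $\mathcal D$ while they remain in the wide tube, and along them $(\psi-\bar\psi)'=o(1)$.

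We now use Ważewski's shooting argument. The faces of the narrow tube move inward at speed $\lambda/4$ relative to $\bar\psi$, so every exit is transversal. Fix the initial direction and $y$, and vary $\psi_0$ across the initial section of the narrow tube. The values that exit before $\tau_2$ through the upper face, and those that exit through the lower face, form disjoint, nonempty, relatively open sets. By connectedness, some trajectory stays in the narrow tube until $\tau_2$.

**Step 4: the tube contains many neurons.** Perturb the initial value $\psi_0$ of that trajectory. Measure the difference between the two solutions by

$$
n=|\delta\psi|+\ell^{(k+1)/(k-1)}|\delta J|+\ell^{k/(k-1)}|\delta y| .
$$

While both are in the wide tube, the segment joining them lies in $\mathcal D$, by the estimates of Step 3. The weights in $n$ decrease with time. The Jacobian bound after (21) therefore gives $n'\lesssim\tilde\varepsilon^2\ell^{-(k+1)/(k-1)}\,n$. The integral of this coefficient is $O(\tilde\varepsilon^2R_2^2)=o(1)$, so $|\delta\psi|\lesssim|\delta\psi_0|$.

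The gap between the two tubes is at least $\lambda h/4$. So an interval of values $\psi_0$ of length $\gtrsim h$ stays in the wide tube until $\tau_2$. Integrating over the direction and $y$, these neurons have mass $\gtrsim\varepsilon^{1/2}h$.

**Step 5: too much dissipation.** At time $\tau_2$ these neurons have $R\asymp R_2$. By (19) and (22),

$$
u'\ge w_1\cdots w_k\,(\lambda-o(1))\gtrsim R_2^k .
$$

Hence, uniformly over $\tau_2\in E$,

$$
\langle|\theta'|^2\rangle(\tau_2)\gtrsim\varepsilon^{1/2}\,h\,R_2^{2k}=\varepsilon^{1/2}R_2^{k+1}=\varepsilon^{-k-1/4}.
$$

Since $|E|\ge\nu/2$, this contradicts (20) for small $\varepsilon$. The claim follows, and with it Theorem 3. ∎
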